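\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\hP}{\widehat P}
\newcommand{\hE}{\widehat E}

\title{A square-root threshold for Markovian models\\ of pre-scheduled random arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Customer $i\in\mathbb Z$ arrives at time $i+\xi_i$, where the delays are i.i.d.\ with a fixed bounded density dilated by a large factor $L$. We ask how many hidden states (phases) a time-homogeneous Markov chain needs to generate the numbers of arrivals in the slots of a window of length proportional to $L$. With at most $L^{1/2-\eps}$ phases, no model is asymptotically closer to these counts in total variation than the Poisson process. With a number of phases much larger than $\sqrt L$, the distance can be made to vanish. An exact model, for delays whose support has endpoints $\pm L$, needs $2^{2L-1}$ phases. The lower bound at $\sqrt L$ comes from a general theorem: a Markovian arrival process with at most $T^{1/2-\eps}$ phases, whose likelihood ratio to the Poisson process over $T$ slots stays bounded in probability, cannot be more concentrated than the Poisson process on the diffusive scale.
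\end{abstract}

\medskip\noindent
{\bf Keywords:} Scheduled arrivals, Markovian arrival process, negative autocorrelation, finite memory.

\section{Introduction}

This paper asks how large a Markov chain has to be if it is to describe customers who follow a timetable with independent random delays.

Guadagni, Ndreca and Scoppola \cite{GNS} studied these \emph{pre-scheduled random arrivals} (PSRA) as a model of air traffic. They showed that, for large delays, the number of arrivals in a fixed interval is almost Poisson. They also showed that the counts in adjacent slots are negatively correlated, and found that ignoring this greatly overestimates the queue at high load. To keep the correlation they enlarged the state by the set of customers who have already arrived among those who could still be on their way. For delays in $[-L,L]$ this set takes $2^{2L-1}$ values. Their paper thus offers two descriptions of the arrivals. One has a single hidden state and is inaccurate, and the other is exact and exponentially large.

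Later work has mostly analyzed the process and its queue directly. For exponential delays the number of late customers is a sufficient state, and the resulting chain is studied and truncated in \cite{LGNS}. Pareto delays and stability at critical load are treated in \cite{ACGX,AG}, and large deviations in \cite{DM}. The last paper also reports recent work of De Turck and Fiems on the failure of the Poisson approximation for the queue. We know of no earlier lower bound on the size of a Markovian description of PSRA.

The usual class of such descriptions is that of batch Markovian arrival processes \cite{BC}, in which a finite chain of \emph{phases} drives the arrivals. Markovian arrival processes are dense among point processes \cite{AK}, but density says nothing about the number of phases. The classical lower bound, due to Aldous and Shepp \cite{AS}, says that a distribution with $n$ phases has squared coefficient of variation at least $1/n$, with equality for the Erlang law. So reducing the variance by a constant factor takes only a constant number of phases. We show that it takes far more if the process must also resemble a Poisson process.

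Let the delays have density $f(\cdot/L)/L$ with $f$ bounded, and observe $\lfloor\theta L\rfloor$ slots, with $\theta>0$ fixed. Let $Q$ be the law of the PSRA counts and $\Pi$ the law of independent Poisson counts of mean one. Let $d_L(n)$ be the least total variation distance from $Q$ of a time-homogeneous model with at most $n$ phases. We prove that, as $L\to\infty$,
\begin{equation}\label{main}
d_L(n_L)=
\begin{cases}
\|Q-\Pi\|+o(1)&\text{if } n_L\le L^{1/2-\eps}\text{ for a fixed }\eps>0,\\
o(1)&\text{if } n_L/\sqrt L\to\infty .
\end{cases}
\end{equation}
The distance $\|Q-\Pi\|$ stays away from zero, and is close to one for large $\theta$. Thus the Poisson approximation cannot be improved at all with fewer than $L^{1/2-\eps}$ phases, while on such windows the exponential state space of \cite{GNS} can be replaced by one of size just above $\sqrt L$. We also show that their state space is minimal among exact descriptions, if the support of $f$ has endpoints $\pm1$.

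The closest precedents for the lower bound concern machines that \emph{read} random data. By the results of Hellman and Cover \cite{HC}, a time-invariant machine needs order $1/\beta$ states to detect a bias $\beta$ in a coin, which suggests the square root in \eqref{main}. Braverman, Garg and Woodruff \cite{BGW} proved that computing the majority of $T$ fair coins takes $T^{\Omega(1)}$ states, by adding up information over scales. Our machine \emph{writes} the data and may decide it in advance, so the counts can be far from Poisson given the phase. We too add up contributions over scales, in the manner of the local entropy averages of \cite{HS}. The main step is to show that, on almost every scale, the part of the fluctuation that the phases determine has Brownian increments.

Section 2 defines the models, settles the exact problem and compares PSRA with the Poisson process. Section 3 proves the general theorem on models with few phases. Section 4 proves both halves of \eqref{main}, and Section 5 lists what is left open.

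\section{Description of the problem: arrivals and phases}

Let $f$ be a probability density on $\mathbb R$ with $f\le M$, and let $L$ be a positive integer. Customer $i\in\mathbb Z$ arrives at time $i+\xi_i$, where the $\xi_i$ are i.i.d.\ with density $f(\cdot/L)/L$. Put $p_k=P(k-1<\xi_0\le k)$, so that $p_k\le M/L$. Let $X_t\in\mathbb N=\{0,1,\dots\}$ be the number of arrivals in the slot $(t-1,t]$. The law $Q$ of $X=(X_1,\dots,X_T)$ has generating function
\begin{equation}\label{pgf}
E_Q\prod_{t=1}^Tz_t^{X_t}=\prod_{i\in\mathbb Z}\Big(1+\sum_{t=1}^Tp_{t-i}(z_t-1)\Big).
\end{equation}
We write $\Pi$ for the law of independent Poisson variables of mean one, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

A \emph{model with $n$ phases} is a discrete-time batch Markovian arrival process. It consists of a law for $S_0\in\{1,\dots,n\}$ and of nonnegative matrices $D_0,D_1,\dots$ with stochastic sum, and evolves by
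\[
P(X_t=k,\ S_t=s\mid\text{history up to time }t-1)=D_k(S_{t-1},s).
\]
Neither stationarity nor irreducibility is assumed, and everything may depend on $L$ and $T$. The models with one phase are the i.i.d.\ sequences. They include the independence approximation of \cite[Section 3]{GNS}.

The exact problem is solved by the classical rank argument for functions of Markov chains \cite{Gil}.

\begin{prop}\label{exact}
Suppose that the support of $f$ lies in $[-1,1]$ and contains $\pm1$, and that $T\ge4L-2$. The least number of phases of a model with law $Q$ is $2^{2L-1}$.
\end{prop}
\begin{proof}
Put $d=2L-1$. After relabelling the customers, $p$ is supported on $\{0,\dots,d\}$ and $p_0p_d>0$. At any integer time there are $d$ customers who can arrive on either side of it. The subset of them who have arrived is a valid phase, as in \cite[Section 4]{GNS}.

For the converse, number $2d$ consecutive slots from $1-d$ to $d$. Their generating function is
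\[
U(z_{1-d},\dots,z_0)\,V(z_1,\dots,z_d)\prod_{i=1-d}^0(\alpha_i+\beta_i),\qquad
\alpha_i=\sum_{t=i}^0p_{t-i}z_t,\quad \beta_i=\sum_{t=1}^{i+d}p_{t-i}z_t,
\]
where $U,V$ are nonzero polynomials. The forms $\alpha_i$ are triangular, hence linearly independent, and so are the $\beta_i$. Therefore the $2^d$ polynomials $U\prod_{i\in I}\alpha_i$ are linearly independent, as are the polynomials $V\prod_{i\notin I}\beta_i$. The matrix of joint probabilities of the first $d$ and the last $d$ counts thus has rank $2^d$. In a model with $n$ phases the two halves are independent given the phase between them, so the rank is at most $n$.
\end{proof}

In the rest of this section $T=\lfloor\theta L\rfloor$, $L$ is large, and the constants $c,C$ depend on $f$ and $\theta$. For an interval $I=(a,b]$ with integer ends put
\[
x(I)=x(a,b]=\sum_{a<t\le b}(X_t-1).
\]
For fixed $K$, split the window into the blocks $B_k=(\lfloor(k-1)T/K\rfloor,\lfloor kT/K\rfloor]$ and set
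\[
Z=\sqrt{K/T}\,\big(x(B_1),\dots,x(B_K)\big).
\]
Under $\Pi$, $Z$ converges with all its moments to the standard Gaussian law $\gamma_K$. Under $Q$, $X$ has covariance $\mathrm{Id}-\Gamma$, where
\[
\Gamma_{st}=\sum_ip_{s-i}p_{t-i}=P(\Delta=t-s)
\]
and $\Delta$ is the difference of two independent variables with law $p$.

\begin{lem}\label{gamma}
We have $\operatorname{tr}\Gamma\le M\theta$ and $0\le\Gamma\le(1-c)\mathrm{Id}$ for some $c\in(0,1)$.
\end{lem}
\begin{proof}
The matrix $\Gamma$ is a Gram matrix with trace $T\sum p_k^2\le M\theta$. Extend $u\in\mathbb R^T$ by zero to $\mathbb Z$. Then
$\langle u,(\mathrm{Id}-\Gamma)u\rangle=\frac12E|u-u(\cdot+\Delta)|^2$.
If $\Delta\ne0$ and $k=\lceil T/|\Delta|\rceil$, then $u$ and $u(\cdot+k\Delta)$ have disjoint supports. The triangle inequality gives $|u-u(\cdot+\Delta)|^2\ge2|u|^2/k^2$. Finally, $|\Delta|\ge L/(8M)$ with probability at least $1/2$.
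\end{proof}

The next lemma shows that finitely many block sums carry almost all the difference between $Q$ and $\Pi$. It uses the Charlier--Parseval method of Poisson approximation \cite{ZH}. A related use of complex Gaussian variables appears in \cite{HN}.

\begin{lem}\label{poly}
Let $\cL=dQ/d\Pi$. Then $\|\cL\|_{L^2(\Pi)}\le C$. For each $\eta>0$ there is $K$ with the following property. Every sequence $L\to\infty$ has a subsequence along which
\[
\limsup\|\cL-\Phi(Z)\|_{L^2(\Pi)}\le\eta
\]
for some fixed real polynomial $\Phi$ on $\mathbb R^K$.
\end{lem}
\begin{proof}
The orthonormal Charlier polynomials are defined by $(1+w)^xe^{-w}=\sum_kC_k(x)w^k/\sqrt{k!}$. Hence
\[
F\longmapsto E_\Pi\Big[F(X)\prod_t(1+w_t)^{X_t}e^{-w_t}\Big]
\]
is an isometry from $L^2(\Pi)$ onto the entire functions $g$ with $E|g(w)|^2<\infty$, where $w$ is a standard complex Gaussian vector. By \eqref{pgf}, the transform of $\cL$ is
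\[
g(w)=\prod_i(1+\zeta_i)e^{-\zeta_i},\qquad \zeta_i=\sum_tp_{t-i}w_t .
\]
Since $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$, we have $|g|^2\le e^{|\zeta|^2}$. By Lemma \ref{gamma},
\[
Ee^{(1+c)|\zeta|^2}=\det(\mathrm{Id}-(1+c)\Gamma)^{-1}\le C .
\]
A generating function determines its coefficients, so $\cL$ is the preimage of $g$ in $L^2(\Pi)$. This proves the first claim.

Next, $\partial_tg=\sum_ip_{t-i}\beta_i$, where $\beta_i=-\zeta_ie^{-\zeta_i}\prod_{j\ne i}(1+\zeta_j)e^{-\zeta_j}$. We have $|\beta|^2\le e|\zeta|^2e^{|\zeta|^2}$, and so $E|\nabla g|^2\le E|\beta|^2\le C$. The terms of $g$ of degree greater than $d$ therefore have squared norm at most $C/d$.

Let $\mathsf A$ be the orthogonal projection onto the vectors that are constant on each block. Expanding $g$ in orthonormal coordinates adapted to $\mathsf A$ gives the first inequality below. The second is Cauchy--Schwarz:
\begin{align*}
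E|g(w)-g(\mathsf Aw)|^2\le E|(\mathrm{Id}-\mathsf A)\nabla g|^2
&\le E|\beta|^2\cdot T\max_{|u|\le T/K}\sum_k(p_{k+u}-p_k)^2\\
&\le C\sup_{|y|\le\theta/K}\|f(\cdot+y)-f\|_2^2 .
\end{align*}
This tends to zero as $K\to\infty$. Thus, for suitable $K$ and $d$, $g$ is within $\eta$ of a real polynomial of degree at most $d$ in the block sums of $w$.

For real $w_t>-1$, the transform of $F$ is its mean under independent Poisson laws with means $1+w_t$. So the transform maps the polynomials of degree at most $d$ in $Z$ into those in the block sums of $w$, and it maps onto them because the dimensions agree. Hence $\|\cL-\Phi_L(Z)\|_2\le\eta$ for some $\Phi_L$ of degree at most $d$. The norms $\|\Phi_L(Z)\|_2$ are bounded and the moments of $Z$ converge to those of $\gamma_K$. The coefficients of $\Phi_L$ are therefore bounded, and converge along a subsequence.
\end{proof}

\section{Markovian models with few phases: a bound on concentration}

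This section does not involve PSRA. Fix $0<\eps<1/2$ and consider, as $T\to\infty$, any models with $n\le T^{1/2-\eps}$ phases. Put
\[
\lambda=\log^2T,\qquad T_1=\lfloor T^{1-\eps/2}\rfloor,\qquad \ell_0=T^{1-\eps}.
\]
We write $P_s$ and $P_\nu$ for a model started from a phase $s$ or from a law $\nu$.

The plan is to split the count over an interval into its conditional mean given the two end phases, and a remainder. The remainders of successive intervals are conditionally independent, so they cannot cancel. If they have less than the Poisson variance, then with positive probability the same holds on all shorter scales, and the conditional mean has to supply what is missing. We show that this forces the chain to visit about $\sqrt{\ell_0}$ phases.

We first arrange that moments exist. Call an interval $I$ \emph{wild} if $|x(I)|>\lambda\sqrt{|I|}$. By Bernstein's inequality, the $\Pi$-probability that $(0,T]$ contains a wild interval tends to zero.

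\begin{lem}\label{tame}
A model with $n$ phases can be coupled with a modified model with $n+1$ phases so that the following hold.
\begin{enumerate}
\item[(a)] In the modified model $|X_t-1|\le\lambda$, and $E_s\,x(0,k]^8\le C\lambda^{16}k^4$ for every phase $s$ and every $k\le T_1$.
\item[(b)] The probability that the two models differ by time $T-T_1$, although the original one has no wild interval in $(0,T]$, is at most $1/\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Call $s$ bad if the $P_s$-probability that no interval $(0,k]$, $k\le T_1$, is wild is less than $1/\lambda$. Add an absorbing phase that produces one arrival per slot. Replace each transition out of a bad phase, and each transition with $|X_t-1|>\lambda$, by a transition to the new phase with $X_t=1$. Part (b) follows from the strong Markov property at the first visit to a bad phase.

From every phase, the modified model satisfies $\max_{b\le k}|x(0,b]|\le\lambda\sqrt k$ with probability at least $1/\lambda$. Its steps are at most $\lambda$. The strong Markov property then gives
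$P_s(|x(0,k]|>2i\lambda\sqrt k)\le(1-1/\lambda)^i$, and (a) follows.
\end{proof}

Until Theorem \ref{conc} we work with the modified model. Call an initial law $\nu$ \emph{admissible} if the $P_\nu$-law of $(X_1,\dots,X_{T_1})$ is within $2T^{-\eps/8}$ of $\Pi$. Fix an admissible $\nu$ for each $T$. A coupling with $\Pi$, Cauchy--Schwarz and Lemma \ref{tame} give, for large $T$,
\begin{equation}\label{four}
E_\nu\,x(I)^4\le(4+C\lambda^8T^{-\eps/16})|I|^2\le5|I|^2\qquad\text{for }I\subset(0,T_1].
\end{equation}
We apply this to random intervals that are independent of the trajectory and whose right ends have exponential tails on the scale $\ell_0$. Such an interval leaves $(0,T_1]$ with probability smaller than any power of $T$. As $|X_t-1|\le\lambda$, that event is negligible in all the moments below.

\paragraph{Segments.}
Fix an integer $R\ge2$ and put $\ell_j=\ell_0R^{-j}$ for $0\le j\le j_*=\lfloor\log_R\ell_0\rfloor$. Give the times $t\ge1$ i.i.d.\ uniform labels $U_t\in[0,1]$, independent of the trajectory. A time $t$ is a \emph{$j$-mark} if $U_t\le1/\ell_j$ or $t=0$. The intervals $(a,b]$ between consecutive $j$-marks are the \emph{segments of level $j$}. Their lengths are geometric on $\{1,2,\dots\}$ with mean $\ell_j$. If $(0,\tau]$ is the first of them, define
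\begin{gather*}
m_j(s,s')=E_s[\tau\mid S_\tau=s'],\qquad h_j(s,s')=E_s[x(0,\tau]\mid S_\tau=s'],\\
v_j(s,s')=\operatorname{Var}_s(x(0,\tau]\mid S_\tau=s'),\qquad w_j=v_j/m_j .
\end{gather*}
For a segment $I=(a,b]$ of level $j$ we write $h(I)=h_j(S_a,S_b)$, and likewise for $m,v,w$. The \emph{skeleton} of level $j$ is the sequence of phases at the $j$-marks, without the positions of the marks. Given the skeleton, the segments are independent, and the law of each depends only on its end phases.

Let $I$ be the first segment of level $j$. It consists of $\kappa$ segments $J$ of level $j+k$. Here $\kappa$ is geometric with mean $R^k$, and is independent of the trajectory and of the $(j+k)$-marks. Conditioning on $\kappa$ and on the finer skeleton gives
\begin{equation}\label{total}
v(I)=E\Big[\sum_Jv(J)+\Big(\sum_Jh(J)-h(I)\Big)^2\ \Big|\ S_0,S_\tau\Big].
\end{equation}

We now select a slot $t$ in the first segment $I_0$ of level $0$, using the probability measure
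\[
\hE F=\frac1{\ell_0}E_\nu\sum_{t\in I_0}F(t).
\]
Let $I_j=(a_j,b_j]$ be the segment of level $j$ containing $t$. Let $W_j=w(I_j)$, and let $\nu_j$ be the $\hP$-law of $S_{a_j}$. The definition gives the following facts.
\begin{enumerate}
\item[(P1)] The trajectory has law $P_\nu$ and is independent of the labels and of $t$. The slot $t$ is geometric with mean $\ell_0$. Given $t$, the labels $U_t,U_{t+1},\dots$ are i.i.d.\ uniform.
\item[(P2)] We have $a_j=0$ with probability $R^{-j}$, and otherwise $a_j$ is geometric with mean $\ell_0$. In particular, the law of $S_{t-1}$ is at most $2\nu_j$ for $j\ge1$.
\item[(P3)] Seen from $a_j$, the trajectory and the labels have law $P_{\nu_j}$ weighted by $|I|/\ell_j$, where $I$ is the first segment of level $j$. The slot $t$ is uniform in that segment.
\end{enumerate}

\begin{lem}\label{super}
Under $\hP$, $(W_j)$ is a nonnegative supermartingale. There are integers $k=k_T\to\infty$ such that all but $o(j_*)$ levels satisfy
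\begin{equation}\label{regular}
k\le j\le j_*-k,\qquad \hE|W_{j+k}-W_j|\le1/k .
\end{equation}
\end{lem}
\begin{proof}
We claim that, given the end phases of $I_0,\dots,I_j$, the segment $I_j$ is a length-biased segment of level $j$ with its prescribed end phases. This is true for $j=0$. In an unbiased segment, the subsegments of the next level are independent given their number and their end phases. Selecting a slot therefore selects a subsegment $J$ with weight $m(J)$ and biases $J$ by its length. This proves the claim by induction. It also shows that the conditional mean of $W_{j+1}$ is
\[
\frac{E[\sum_Jm(J)w(J)\mid\text{end phases}]}{m(I_j)},
\]
which is at most $W_j$ by \eqref{total}.

By Cauchy--Schwarz, $v(I)^2\le m(I)\,E[x(I)^4/|I|\mid S_0,S_\tau]$. Hence (P3) and \eqref{four} give
\[
\hE W_j^2\le\ell_j^{-1}E_{\nu_j}\big[x(I)^4/|I|\big]\le6 .
\]
Since $e^{-W_j}$ is a submartingale with values in $[0,1]$, we have $\sum_j\hE(e^{-W_{j+1}}-e^{-W_j})^2\le1$. For $w,w'\ge0$ and $B>0$,
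\[
|w-w'|\le e^B|e^{-w}-e^{-w'}|+(w^2+w'^2)/B .
\]
The average $\delta_T$ of $\hE|W_{j+1}-W_j|$ over $j<j_*$ is thus at most $e^Bj_*^{-1/2}+12/B$, and so tends to zero. Choose $k\to\infty$ with $k^2\delta_T\to0$ and $k=o(j_*)$, and apply Markov's inequality.
\end{proof}

Call a level \emph{regular} if it satisfies \eqref{regular}. In the next two lemmas $j=j_T$ is any sequence of regular levels, $\ell=\ell_j$ and $r=R^k$. Note that $\ell\ge r\to\infty$. Let $I$ be the first segment of level $j$, and let $J_1,J_2,\dots$ be all the segments of level $j+k$, so that $I=J_1\cup\dots\cup J_\kappa$. By (P3) and \eqref{total},
\begin{align}
E_{\nu_j}\Big(\sum_{i\le\kappa}h(J_i)-h(I)\Big)^2&=\ell\,\hE(W_j-W_{j+k})=o(\ell),\label{add}\\
E_{\nu_j}\sum_{i\le\kappa}m(J_i)\,|w(J_i)-w(I)|&=\ell\,\hE|W_j-W_{j+k}|=o(\ell).\label{flat}
\end{align}
For $u\ge0$ define
\[
\cX(u)=\frac1{\sqrt\ell}\sum_{i\le ru}x(J_i),\qquad
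\cH(u)=\frac1{\sqrt\ell}\sum_{i\le ru}h(J_i),\qquad
\cV(u)=\frac1\ell\sum_{i\le ru}v(J_i).
\]

\begin{lem}\label{brown}
Under $P_{\nu_j}$, $w(I)-\cV(1)\to0$ in probability, and $(\cV(1),\cH)$ is tight. In every limit point $(w,\cH)$ the path $\cH$ is continuous and $w\le1$. Given $w$, each increment $\cH(u')-\cH(u)$ is centered Gaussian with variance $(1-w)|u'-u|$.
\end{lem}
\begin{proof}
The rescaled time $\ell^{-1}\sum_{i\le ru}|J_i|$ tends to $u$, in $L^2$ and locally uniformly in probability. Taking the conditional mean given the skeleton of level $j+k$, we get $\ell^{-1}\sum_{i\le ru}m(J_i)\to u$ in $L^2$. Also $\cV(u)$ has bounded mean, by \eqref{four}. By \eqref{flat}, $\cV(u)-u\,w(I)\to0$ in probability on the event $\{\kappa\ge ru\}$.

This event is independent of $\cV$, and its probability tends to $e^{-u}$. It follows that
\begin{equation}\label{linear}
\cV(u)-u\cV(1)\to0\quad\text{in probability, for every }u .
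\end{equation}
Taking $u$ small then gives $w(I)-\cV(1)\to0$ in probability.

By admissibility and Donsker's theorem, $\cX$ converges to a standard Brownian motion. Given the skeleton, $\cX-\cH$ has independent centered increments and variance function $\cV$. By \eqref{four}, the sum of the fourth moments of its increments up to time $u$ has mean $O(u/r)$. Apply the invariance principle for triangular arrays conditionally on the skeleton, using \eqref{linear}. We find that $(\cV(1),\cH,\cX)$ is tight and has continuous limits. In any limit $(w,\cH,\cX)$, the process $\cX-\cH$ is, given $(w,\cH)$, a Brownian motion with variance parameter $w$.

We claim that $w$ is independent of $\cX$. Fix an integer $q$ and discard the first $qr$ segments. This starts the chain later by an independent time of mean $q\ell_j=o(\ell_0)$. By (P2), and since $j\to\infty$, the initial law changes by $o(1)$ in total variation. With \eqref{linear}, this shows that in the limit $(w,\cX(q+\cdot)-\cX(q))$ has the same law as $(w,\cX)$. Averaging over $q$ and using the ergodicity of Brownian increments proves the claim.

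Consequently, for every real $\omega$,
\[
e^{-\omega^2|u'-u|/2}=E\big[e^{i\omega(\cX(u')-\cX(u))}\mid w\big]
=e^{-w\omega^2|u'-u|/2}\,E\big[e^{i\omega(\cH(u')-\cH(u))}\mid w\big].
\]
This forces $w\le1$ and identifies the law of the increment.
\end{proof}

We now turn this motion into a count of phases. Let $\mu_j(s)$ be the fraction of slots $t'\in I_j$ with $S_{t'-1}=s$, and put
\[
Y_j=\mu_{j+1}(S_{t-1})/\mu_j(S_{t-1}).
\]

\begin{lem}\label{ratio}
For $c\in(0,1)$ and $\alpha\in(0,1/4)$, along any sequence of regular levels,
\[
\limsup\hP\big(W_j\le1-c,\ Y_j\le R^{1/2-2\alpha}\big)\le5R^{-\alpha}/\sqrt c .
\]
\end{lem}
\begin{proof}
Define $\cH$ starting from time $a_j$, and pass to a subsequence that attains the upper limit and converges as in Lemma \ref{brown}. Put $\Psi(s)=h_j(s,S_{b_j})/\sqrt\ell$. The same function of the phase will serve at all times in $I_j$. This is the reason for using geometric lengths.

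By (P1), the interval $(t-1,b_j]$ is distributed as a first segment of level $j$. By (P2), its initial law is at most $2\nu_j$, so \eqref{add} applies to it. Its first subsegment contributes $O(r^{-1/2})$ in $L^2$ after division by $\sqrt\ell$. Using the convergence of rescaled time and the continuity of the limit of $\cH$, we obtain
\begin{equation}\label{psi}
\Psi(S_{t-1})=\cH(|I_j|/\ell)-\cH(u)+o(1)\quad\text{in probability},\qquad u=(t-a_j)/\ell .
\end{equation}

Choose $t'$ uniformly in $I_{j+1}$ and $t''$ uniformly in $I_j$, conditionally independently. Given the trajectory, the labels and $I_j$, each of them is uniform in $I_j$, as $t$ is. So \eqref{psi} holds for them too, with positions $u'$ and $u''$.

The marks of levels $j$ and $j+1$ arise from those of level $j+k$ by an independent thinning. After rescaling they converge to Poisson processes of rates $1$ and $R$ that are independent of $(w,\cH)$. The weight in (P3) is uniformly integrable, and in the limit depends only on these processes. Hence in the limit $(u,u',u'')$ is independent of $(w,\cH)$, and the law of $(w,\cH)$ is unchanged by the weight.

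In this limit $E|u-u'|\le2/R$, because $\hE|I_{j+1}|\le2\ell_{j+1}$. The points $u',u''$ are independent and uniform in an interval whose length has density $ye^{-y}$. Thus $E|u'-u''|^{-1/2}=\frac43\sqrt\pi<3$. For $\rho>0$, Lemma \ref{brown} now gives
\begin{align*}
\limsup\hP\big(|\Psi(S_{t-1})-\Psi(S_{t'-1})|>\rho\big)&\le\frac2{R\rho^2},\\
\limsup\hP\big(W_j\le1-c,\ |\Psi(S_{t''-1})-\Psi(S_{t'-1})|\le\rho\big)&\le\frac{3\rho}{\sqrt c}.
\end{align*}

Condition on the trajectory, the labels, $I_{j+1}$ and $t'$. Then $S_{t-1}$ has law $\mu_{j+1}$ and $S_{t''-1}$ has law $\mu_j$. For any set $A$ of phases,
\[
\mu_{j+1}\big(A\cap\{\mu_{j+1}\le R^{1/2-2\alpha}\mu_j\}\big)\le R^{1/2-2\alpha}\mu_j(A).
\]
Take $A=\{s:|\Psi(s)-\Psi(S_{t'-1})|\le\rho\}$. The upper limit in the lemma is then at most $2/(R\rho^2)+3\rho R^{1/2-2\alpha}/\sqrt c$. Choose $\rho=R^{\alpha-1/2}$.
\end{proof}

The bound on the number of phases enters only in the next step.

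\begin{prop}\label{key}
Uniformly over admissible $\nu$,
\[
E_\nu\big(m(I_0)-v(I_0)\big)^+=o(\ell_0).
\]
\end{prop}
\begin{proof}
The left side equals $\ell_0\hE(1-W_0)^+$. If the claim fails, there are $c\in(0,1/2)$ and a sequence of admissible laws with $\hP(W_0\le1-2c)\ge c$. The constant $c$ does not depend on $R$. By the maximal inequality for nonnegative supermartingales, the event $F=\{\max_jW_j\le1-c\}$ has probability at least $c^2$.

Given the trajectory, the labels and $I_j$, the phase $S_{t-1}$ has law $\mu_j$. Hence $\hE[1/\mu_0(S_{t-1})]\le n+1$ and $\hE[1/Y_j]\le1$. Also $\prod_{j<j_*}Y_j\le1/\mu_0(S_{t-1})$. Take $\alpha=\eps/8$, and let $\beta_j$ be the probability in Lemma \ref{ratio}. Using $\log y\le y$ on each side, we get
\[
\hP(F)\log(n+1)+1\ \ge\ \sum_{j<j_*}\hE[1_F\log Y_j]\ \ge\
\sum_{j<j_*}\Big[(\hP(F)-\beta_j)\Big(\frac12-\frac\eps4\Big)\log R-1\Big].
\]
Divide by $\hP(F)\log\ell_0$ and note that $n\le\ell_0^{1/2-\eps/2}$. Lemmas \ref{super} and \ref{ratio} give, as $T\to\infty$,
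\[
\frac12-\frac\eps2\ \ge\ \big(1-5R^{-\alpha}c^{-5/2}\big)\Big(\frac12-\frac\eps4\Big)-\frac1{c^2\log R}.
\]
This is false for large $R$.
\end{proof}

We can now prove the general theorem. We use Anderson's inequality \cite{And}: if $N$ is a centered Gaussian vector and $A=-A$ is convex, then $P(N+z\in A)\le P(N\in A)$ for every $z$.

\begin{theo}\label{conc}
Fix $\eps\in(0,1/2)$, $C_0<\infty$, $K\ge1$, and a compact convex set $A=-A\subset\mathbb R^K$. For each $T$ take a model with at most $T^{1/2-\eps}$ phases, and let
$G=\{y\in\mathbb N^T:P(X=y)\le C_0\Pi(y)\}$. Then
\[
\limsup_{T\to\infty}P(X\in G,\ Z\in A)\le\gamma_K(A).
\]
\end{theo}

Some condition like $X\in G$ is necessary, since the model $X_t\equiv1$ has one phase.

\begin{proof}
Let $F$ be the event that $X\in G$, $Z\in A$, there is no wild interval in $(0,T]$, and the original and modified models agree up to time $T-T_1$. By Lemma \ref{tame} and the definition of $G$, it suffices to bound $P(F)$. We may assume that $P(F)$ is bounded below. Put $P'=P(\cdot\mid F)$. From here on, phases and counts are those of the modified model, while $Z$ keeps its meaning. The density of $P'$ relative to $P$ is bounded. So is the density of the $P'$-law of $(X_1,\dots,X_{T-T_1})$ relative to $\Pi$.

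\emph{Localization.} For $0\le a\le T-2T_1$, let $\pi_a$ be the $P'$-law of $S_a$. Let $e_a$ be the relative entropy of the $P'$-law of the trajectory on $[a,a+T_1]$ with respect to $P_{\pi_a}$. Let $e'_a$ be the relative entropy of the $P'$-law of the counts on $(a,a+T_1]$ with respect to $\Pi$. By the chain rule and convexity of relative entropy, the sum of $e_a+e'_a$ over any residue class modulo $T_1$ is $O(1)$. So $e_a+e'_a\le T^{-\eps/4}$ for all but $o(T)$ values of $a$. For these values, Pinsker's inequality bounds both total variation distances by $T^{-\eps/8}$. In particular $\pi_a$ is admissible.

Let $\tau$ be an independent geometric time of mean $\ell_0$. For every $a$ we have $E'\,m_0(S_a,S_{a+\tau})^2=O(\ell_0^2)$. Proposition \ref{key}, a coupling and Cauchy--Schwarz show that
\begin{equation}\label{local}
E'(m_0-v_0)^+(S_a,S_{a+\tau})
\end{equation}
is $o(\ell_0)$ for all but $o(T)$ values of $a$. It is $O(\ell_0)$ for the others.

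\emph{Summation.} Take independent marks, and let $J_1,J_2,\dots$ now be the segments of level $0$. Put
\[
N_k=\Big\lfloor\frac{k(T-T^{1-\eps/4})}{K\ell_0}\Big\rfloor,\qquad
Z'_k=\sqrt{K/T}\sum_{N_{k-1}<i\le N_k}x(J_i).
\]
By Chebyshev's inequality, with probability tending to one each $J_{N_k}$ ends before $T-2T_1$ and within $2T^{1-\eps/4}$ of $kT/K$. There are no wild intervals on $F$, so $Z'-Z\to0$ in $P'$-probability.

Under $P$, given the skeleton, the $Z'_k$ are independent sums of independent variables. Their conditional variances are
\[
\sigma_k^2=\frac KT\sum_iv(J_i)\ \ge\ \frac KT\sum_im(J_i)-\frac KT\sum_i\big(m(J_i)-v(J_i)\big)^+,
\]
with sums over $N_{k-1}<i\le N_k$. The first term on the right is the conditional mean of $(K/T)\sum_i|J_i|$, and tends to one in $L^2(P)$. Each time $a\ge1$ starts a segment with probability $1/\ell_0$. By the bounds on \eqref{local}, the second term therefore tends to zero in $P'$-probability. For $\eta\in(0,1)$, let $A_\eta$ be the closed $\eta$-neighbourhood of $A$. We have shown that
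\[
P(F)\le P\big(Z'\in A_\eta,\ \min_k\sigma_k^2\ge1-\eta\big)+o(1).
\]

By Lemma \ref{tame},
\[
T^{-3/2}\sum_{i\le N_K}E|x(J_i)-h(J_i)|^3=O\big(\lambda^6\sqrt{\ell_0/T}\big)=o(1).
\]
On the event $\min_k\sigma_k^2\ge1-\eta$, compare the conditional law of $Z'$ with the Gaussian law of the same mean and covariance. By the Berry--Esseen theorem they differ by $o(1)$ in probability, uniformly over boxes. These Gaussian laws have uniformly bounded densities, and $A_\eta$ can be covered by finitely many disjoint boxes with arbitrarily small excess volume. Each of the Gaussian laws is that of $\sqrt{1-\eta}\,N$ plus an independent vector, with $N\sim\gamma_K$. Anderson's inequality gives
\[
\limsup P(F)\le\gamma_K\big((1-\eta)^{-1/2}A_\eta\big).
\]
Let $\eta\to0$.
\end{proof}

The theorem has a direct meaning for the queue $q_t=(q_{t-1}-1)^++X_t$ of \cite{GNS}. On $G$, a model with few phases cannot keep the queue short and avoid lost slots more often than the range of a Brownian motion allows.

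\begin{cor}
Under the assumptions of Theorem \ref{conc}, for every $b>0$ and any initial queue,
\[
\limsup P\big(X\in G,\ 1\le q_t\le b\sqrt T\text{ for }0\le t\le T\big)
\le P\Big(\max_{[0,1]}B-\min_{[0,1]}B\le b\Big),
\]
where $B$ is a standard Brownian motion.
\end{cor}
\begin{proof}
On this event $|x(I)|\le b\sqrt T$ for every $I\subset(0,T]$. Apply the theorem to the set $\{z:|z_i+\dots+z_k|\le b\sqrt K\text{ for all }i\le k\}$, and let $K\to\infty$.
\end{proof}

\section{Markovian models of the PSRA process: the threshold}

We return to a bounded density $f$ and a window $T=\lfloor\theta L\rfloor$. Recall that $d_L(n)$ is the infimum of $\|P-Q\|$, where $P$ ranges over the laws of $X$ in models with at most $n$ phases.

Under $Q$, the vector $Z$ is a centered sum of independent contributions of size $O(T^{-1/2})$, one from each customer. By the central limit theorem and Lemma \ref{gamma}, it is tight, and its limit laws are $N(0,\Sigma)$ with $c\,\mathrm{Id}\le\Sigma\le\mathrm{Id}$. For $K=1$ its variance is
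\[
E\min(1,|\Delta|/T)\longrightarrow\sigma_\theta^2:=\iint\min(1,|y-y'|/\theta)\,f(y)f(y')\,dy\,dy'\in(0,1).
\]
Therefore
\begin{equation}\label{positive}
\liminf\|Q-\Pi\|\ge\|N(0,\sigma_\theta^2)-N(0,1)\|>0,
\end{equation}
and the lower bound tends to one as $\theta\to\infty$.

\begin{lem}\label{lower}
If $n_L\le L^{1/2-\eps}$ for a fixed $\eps>0$, then $d_L(n_L)\ge\|Q-\Pi\|-o(1)$.
\end{lem}
\begin{proof}
Take any sequence of such models and any $\eta>0$. Pass to a subsequence along which Lemma \ref{poly} holds and $Z$ converges under $Q$ to $N(0,\Sigma)$. Put $O=\{\Phi>1\}$. Then
\[
\|Q-\Pi\|=E_\Pi(\cL-1)^+\le Q(Z\in O)-\Pi(Z\in O)+2\eta+o(1).
\]
The boundary of $O$ has measure zero, so the right side is at most $\|N(0,\Sigma)-\gamma_K\|+2\eta+o(1)$.

The Gaussian distance is attained on a set of the form $\{z:\langle z,(\Sigma^{-1}-\mathrm{Id})z\rangle\le\text{const}\}$. This set is symmetric, and it is convex because $\Sigma\le\mathrm{Id}$. This is where the negative correlation of PSRA is used. Intersecting the set with a large ball, we obtain a compact convex set $A=-A$ with
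\[
Q(Z\in A)-\gamma_K(A)\ge\|Q-\Pi\|-3\eta-o(1).
\]

Let $G$ be as in Theorem \ref{conc}. Then $\Pi(G^c)\le1/C_0$, and so $Q(G^c)\le\|\cL\|_2/\sqrt{C_0}\le\eta$ for large $C_0$. Since $n_L\le T^{1/2-\eps/2}$ for large $L$, the theorem gives
\[
\|P-Q\|\ge Q(X\in G,Z\in A)-P(X\in G,Z\in A)\ge\|Q-\Pi\|-4\eta-o(1).
\]
The sequence and $\eta$ were arbitrary.
\end{proof}

The construction on the other side keeps one exact counter, with range slightly above $\sqrt T$. Everything else, including the time, is stored only roughly.

\begin{lem}\label{upper}
If $n_L/\sqrt L\to\infty$, then $d_L(n_L)\to0$.\end{lem}
\begin{proof}
Fix a small $\eta>0$ and pass to a subsequence as in Lemma \ref{poly}. Let $B$ be a Brownian motion on $[0,1]$, and let $N$ be the vector of its $K$ increments over equal intervals, multiplied by $\sqrt K$. Then $E\Phi^-(N)\le\eta$ and $|E\Phi(N)-1|\le\eta$. By truncating and normalizing, we find a variable within $4\eta$ of $\Phi(N)$ in $L^1$ that has mean one and lies between two positive constants. By martingale representation it equals
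\[
\exp\Big(\int_0^1b\,dB-\frac12\int_0^1b^2\,du\Big)
\]
for a square integrable adapted process $b$.

Approximate $b$ in $L^2$ by processes of the following kind. Divide $[0,1]$ into $K'$ equal intervals, on which $B$ has increments $\delta_1,\dots,\delta_{K'}$. On the $k$th interval the process equals $b_k(\phi(\delta_1),\dots,\phi(\delta_{k-1}))$, where $\phi$ is a step function with finitely many steps. These processes are dense, because adapted dyadic step processes are dense and the rounded dyadic increments generate the Brownian filtration. Their stochastic exponentials have mean one and converge in probability, hence in $L^1$. We can therefore fix such a process with
\[
E|\mathcal E-\Phi(N)|\le5\eta,\qquad
\mathcal E=\exp\sum_{k=1}^{K'}\Big(b_k\delta_k-\frac{b_k^2}{2K'}\Big).
\]

The model runs through $K'$ stages. Let $r=r_L$ be integers tending slowly to infinity. In each slot an independent clock ticks with probability $rK'/T$, and a stage ends at its $r$th tick. During stage $k$ the count in each slot is Poisson with mean $1+b_k/\sqrt T$. An integer counter, reset at the start of the stage, adds up $X_t-1$ and is truncated at $\pm r\lceil\sqrt T\rceil$. When the stage ends, the model stores $\phi(\text{counter}/\sqrt T)$. The stored values determine the next $b_k$. After the last stage the counts are Poisson with mean one.

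The phase consists of the stage, the number of ticks in it, the counter and the stored values. The transition rule does not depend on time. There are $O(r^2\sqrt T)$ phases, which is at most $n_L$ if $r$ grows slowly enough.

Given the clock, the density of $X$ with respect to $\Pi$ is
\[
\mathcal M=\prod_{k=1}^{K'}\big(1+b_k/\sqrt T\big)^{A_k}e^{-b_k\tau_k/\sqrt T},
\]
where $\tau_k$ and $A_k$ count the slots and the arrivals of stage $k$ within $(0,T]$. Since $r\to\infty$, we have $\tau_k/T\to1/K'$ in probability. Under $\Pi$, the probability that the counter is ever truncated tends to zero. Donsker's theorem and a second-order expansion of $\log\mathcal M$ give
\[
(\mathcal M,\Phi(Z))\Rightarrow(\mathcal E,\Phi(N)).
\]
Both coordinates are uniformly integrable, the first because $E\mathcal M=E\mathcal E=1$. Hence
\[
\limsup\|P-Q\|\le\tfrac12\limsup E|\mathcal M-\cL|\le3\eta ,
\]
where the mean is over $\Pi$ and the clock. The sequence and $\eta$ were arbitrary.
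\end{proof}

Since $\Pi$ is itself a model with one phase, the two lemmas and \eqref{positive} prove our main result.

\begin{theo}\label{threshold}
Let $f$ be a bounded probability density, fix $\theta>0$, and let $T=\lfloor\theta L\rfloor$. As $L\to\infty$, the following hold for time-homogeneous models.
\begin{enumerate}
\item[(i)] If $1\le n_L\le L^{1/2-\eps}$ for a fixed $\eps>0$, then $d_L(n_L)=\|Q-\Pi\|+o(1)$, and this is bounded away from zero.
\item[(ii)] If $n_L/\sqrt L\to\infty$, then $d_L(n_L)\to0$.
\end{enumerate}
In particular, for every sufficiently small fixed $\delta>0$, the least number of phases that achieves error at most $\delta$ is $L^{1/2+o(1)}$.
\end{theo}

From a given initial queue length, the path of the queue is a function of $X$. The models in (ii) therefore approximate the whole path on the window in total variation. They also show that the exponent $1/2$ in Theorem \ref{conc} is best possible. For these models $P(X\notin G)\le Q(G^c)+o(1)$ is small when $C_0$ is large, while the normalized total count converges to $N(0,\sigma_\theta^2)$.

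\section{Conclusions and open problems}

The two descriptions in \cite{GNS} are each optimal in a precise sense. The one with $2^{2L-1}$ states is the smallest exact model when the support of the delays has endpoints $\pm L$. The Poisson process is asymptotically the best model with at most $L^{1/2-\eps}$ phases, on windows proportional to $L$. Just above $\sqrt L$ phases the error on those windows disappears. The reason for the threshold is that a chain can look Poisson and still correct its own fluctuations only by keeping track of them on almost every scale.

We have not determined what happens between $L^{1/2-\eps}$ and $\sqrt L$. It is natural to expect that Theorem \ref{threshold}(i) holds whenever $n_L=o(\sqrt L)$, and that the error has a nontrivial limit when $n_L/\sqrt L$ converges to a positive constant. The lower bound uses time homogeneity in Lemma \ref{ratio}, and we do not know whether it survives when the matrices $D_k$ may depend on time. Finally, on windows with $T/L\to\infty$, restriction to subwindows and \eqref{positive} show that the error with $L^{1/2-\eps}$ phases tends to one. How many phases suffice on such windows remains open.

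\end{document}
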